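\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\setlist[enumerate]{label={\it\roman*)},itemsep=0pt}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\ind}{\mathbf 1}
\newcommand{\T}{{\mathrm T}}

\title{Avoidance of traps in stochastic approximation:\\
a short proof without invariant manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barakat, Bianchi, Hachem and Schechtman proved that a non-autonomous stochastic
approximation algorithm cannot converge to a linearly unstable equilibrium when
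the noise excites an unstable direction. This paper gives a short proof of
their theorem. Two trajectories that stay near the equilibrium are compared by
means of a telescoping sum. The comparison forces a certain martingale series
to be nearly constant, which its moments forbid. No invariant manifold and no
earlier non-convergence result is used. The argument needs fewer assumptions
than the original one: a drift of class $\mathcal C^1$, a noise with two
moments, and stepsizes that vanish without being summable. The avoidance of
saddle points by \textsc{Adam}-like algorithms and by the stochastic Nesterov
method is recovered as a consequence.
\end{abstract}

\tableofcontents

\section{Introduction}

Given deterministic maps $b_n:\RR^d\to\RR^d$, deterministic stepsizes
$\gamma_n\geq 0$ and a filtration $(\cF_n)$, consider three adapted sequences
$(z_n)$, $(\eta_n)$, $(\rho_n)$ in $\RR^d$ related by
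\begin{equation}\label{eq:algo}
z_{n+1}=z_n+\gamma_{n+1}b_n(z_n)+\gamma_{n+1}\eta_{n+1}+\gamma_{n+1}\rho_{n+1}.
\end{equation}
Here $\eta_{n+1}$ is a martingale increment and $\rho_{n+1}$ is a small
remainder. A point $z_\star$ is a \emph{trap} if, near $z_\star$ and for large
$n$, the drift is close to an affine map whose matrix $D$ has an eigenvalue with
a positive real part. The problem is to show that $z_n$ does not converge to
such a point.

For a drift that does not depend on $n$, the question goes back to
Pemantle~\cite{pem} and to Brandi\`ere and Duflo~\cite{bd}. Momentum methods
such as \textsc{Adam} have a drift that does depend on $n$. To treat them,
Barakat, Bianchi, Hachem and Schechtman established a general non-autonomous
theorem \cite[Th.~4.1]{bbhs}. We regard it as the main theorem of \cite{bbhs},
and it is the one we reprove. The convergence and fluctuation results of that
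paper are not revisited.

The proof in \cite{bbhs} starts from a non-autonomous invariant manifold
theorem. The manifold is localized, its second derivatives in space and time are
bounded, and the deviation of the iterates from it is expanded to the second
order. This reduces the problem to the case of a repulsive equilibrium, for
which \cite[Prop.~4]{bd} is invoked.

Our proof uses none of these steps. Suppose first that the drift is linear and
that $\rho_n=0$. A trajectory can then stay bounded only if a discounted sum $L$
of the future noise cancels the unstable component of its present position. This
cannot happen with a probability close to one, because $L$ fluctuates. For a
nonlinear drift, the same computation leaves an error which is small compared to
$\|z_n-z_\star\|$. That is not enough, since $\|z_n-z_\star\|$ can be much larger
than $L$. We therefore apply the computation to the \emph{difference of two
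trapped trajectories} that start from almost the same point. The error is now
small compared to their mutual distance, and this distance is of the order of
the noise. Hence $L$ takes almost the same value on all these trajectories, and
we reach the same contradiction as in the linear case. Beyond the $L^2$ theory
of martingales, the only tools are L\'evy's zero-one law and Burkholder's square
function inequality.

\medskip\noindent\textbf{Paper organization.}
Section~\ref{sec:results} states the general theorem and its application to
momentum algorithms, and discusses the literature. The proofs are in
Section~\ref{sec:proofs}.

\medskip\noindent\textbf{Notations.}
We write $\tau_n=\sum_{k=1}^n\gamma_k$ and $\EE_n=\EE[\,\cdot\,|\,\cF_n]$. The
symbol $\|\cdot\|$ denotes a Euclidean norm or the associated operator norm, and
$\|X\|_p=(\EE\|X\|^p)^{1/p}$ for a random vector $X$. Quotients, square roots
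and powers $x^{\odot a}$ of vectors are taken coordinate by coordinate.

\section{Avoidance of Traps}\label{sec:results}

\subsection{The general result}

Fix $z_\star\in\RR^d$ and $D\in\RR^{d\times d}$. Write $\RR^d=E^-\oplus E^+$,
where $E^-$ and $E^+$ are the invariant subspaces of $D$ corresponding to the
eigenvalues with $\Re\lambda\leq0$ and $\Re\lambda>0$ respectively. Each vector
splits accordingly as $y=y^-+y^+$. We assume throughout that $E^+\neq\{0\}$.

\begin{assumption}\label{hyp:steps}
$\gamma_n\to0$ and $\sum_n\gamma_n=+\infty$.
\end{assumption}

\begin{assumption}\label{hyp:drift}
For every $\delta>0$, there is a ball centered at $z_\star$ on which the map
$z\mapsto b_n(z)-Dz$ is $\delta$-Lipschitz for all large $n$.
\end{assumption}

\begin{assumption}\label{hyp:noise}
Almost surely on the event $[z_n\to z_\star]$:
\begin{enumerate}
\item $\sum_n\|\rho_n\|^2<\infty$;
\item $\limsup\EE_n\|\eta_{n+1}\|^2<\infty$, and $\EE_n\eta_{n+1}=0$ for all
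large $n$;
\item $\liminf\EE_n\|\eta_{n+1}^+\|>0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{hyp:steps}--\ref{hyp:noise}, the iterates~\eqref{eq:algo}
satisfy $\PP([z_n\to z_\star])=0$.
\end{theorem}

The theorem of Barakat, Bianchi, Hachem and Schechtman is a special case.

\begin{corollary}[{\cite[Th.~4.1]{bbhs}}]\label{cor:bbhs}
Let $\sum_n\gamma_n=+\infty$ and $\sum_n\gamma_n^2<\infty$. Let
$b_n=b(\cdot,\tau_n)$, where $b:\RR^d\times\RR_+\to\RR^d$ is continuous, and put
$e(z,t)=b(z,t)-D(z-z_\star)$. Suppose that the following holds, almost surely
where relevant, for some neighborhoods $\mathcal V,\cW$ of $z_\star$ and some
$t_0,c>0$:
\begin{enumerate}
\item $e(z_\star,\cdot)\equiv0$;
\item $e$ has continuous derivatives $\partial_t^j\partial_z^ke$ on
$\mathcal V\times\RR_+$ for $j\leq1$ and $j+k\leq2$;
\item $\partial_ze(z,t)\to0$ as $(z,t)\to(z_\star,\infty)$;
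\item $\partial_te$ and $\partial_z^2e$ are bounded on $\cW\times[t_0,\infty)$;
\item $\sum_n\|\rho_{n+1}\|^2\ind_{z_n\in\cW}<\infty$;
\item $\limsup\EE_n[\|\eta_{n+1}\|^4]\ind_{z_n\in\cW}<\infty$ and
$\EE_n[\eta_{n+1}]\ind_{z_n\in\cW}=0$;
\item $\liminf\EE_n\|\eta^+_{n+1}\|^2\geq c^2$ on the event that $z_n\in\cW$ for
all large $n$.
\end{enumerate}
Then $\PP([z_n\to z_\star])=0$.
\end{corollary}

\begin{remark}
In \cite{bbhs}, the norm of $\eta_{n+1}^+$ is computed in a Jordan basis of $D$,
which only changes the value of $c$. Our proof makes no use of {\it i)}, of
{\it iv)}, or of any derivative of $e$ other than $\partial_ze$.
\end{remark}

\subsection{Application to algorithms with momentum}

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d.\ random variables. Let $f(x,\xi)$ be
jointly measurable and of class $\mathcal C^1$ in $x\in\RR^d$, and suppose that
$F(x)=\EE f(x,\xi)$ satisfies $\nabla F(x)=\EE\nabla f(x,\xi)$. Put
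$S(x)=\EE[\nabla f(x,\xi)^{\odot2}]$. The general algorithm of \cite{bbhs}
generates $z_n=(v_n,m_n,x_n)$ from a fixed $z_0$ with $v_0\geq0$ by
\begin{equation}\label{eq:adam}
\begin{cases}
v_{n+1}=(1-\gamma_{n+1}q_n)v_n+\gamma_{n+1}p_n\nabla f(x_n,\xi_{n+1})^{\odot2}\\
m_{n+1}=(1-\gamma_{n+1}r_n)m_n+\gamma_{n+1}h_n\nabla f(x_n,\xi_{n+1})\\
x_{n+1}=x_n-\gamma_{n+1}m_{n+1}/\sqrt{v_{n+1}+\varepsilon}.
\end{cases}
\end{equation}
Here $\varepsilon>0$, and the deterministic nonnegative sequences
$h_n,r_n,p_n,q_n$ have finite limits $h_\infty,r_\infty,p_\infty,q_\infty$, with
$h_\infty>0$. We suppose that $\gamma_{n+1}q_n\leq1$, so that $v_n\geq0$. The
stochastic Nesterov method (S-NAG) corresponds to $p_n=q_n=0$, $v_0=0$,
$\varepsilon=h_n=1$ and $r_n=\alpha/\tau_n$ with $\alpha>0$.

\begin{assumption}\label{hyp:app}
The point $z_\star=(v_\star,0,x_\star)$ satisfies $v_\star\geq0$ and
$\nabla F(x_\star)=0$. Moreover, setting
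$V=\mathrm{diag}((v_\star+\varepsilon)^{\odot-1/2})$:
\begin{enumerate}
\item near $x_\star$, $F$ is $\mathcal C^2$ and, unless $p_n\equiv0$, $S$ is
$\mathcal C^1$;
\item $\EE\|\nabla f(x,\xi)\|^4$ is bounded for $x$ near $x_\star$;
\item $V^{1/2}\nabla^2F(x_\star)V^{1/2}$ has an eigenvector $u$, with eigenvalue
$\mu<0$, such that $u^\T V^{1/2}\nabla f(x_\star,\xi)$ is not almost surely zero.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:app}
Let $\sum_n\gamma_n=+\infty$ and $\sum_n\gamma_n^2<\infty$. Under
Assumption~\ref{hyp:app}, the iterates~\eqref{eq:adam} satisfy
$\PP([z_n\to z_\star])=0$.
\end{theorem}

\begin{remark}
Condition {\it iii)} is a rewording of the conditions of \cite{bbhs} on the
Hessian and on the noise covariance. Thus Th.~\ref{th:app} contains the
non-convergence statements of \cite[Ths.~4.3 and~4.4]{bbhs}. The first of these
assumes $F\in\mathcal C^3$, $S\in\mathcal C^2$, eight moments, and
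$\sum_n(q_\infty p_n-p_\infty q_n)^2<\infty$.
\end{remark}

\subsection{Related works}

We know of no earlier proof of Cor.~\ref{cor:bbhs} other than the one in
\cite{bbhs}. In the autonomous case, the classical proofs \cite{pem,bd,ben} also
follow the deviation of the iterates from an invariant manifold. Raimond and
Tarr\`es \cite[Rem.~2.9]{rt} point out inaccuracies in \cite{bd}, one of which
concerns the proof of the proposition used in \cite{bbhs}. They prove corrected
statements by the method of \cite{tar}; see also \cite[Sec.~6.1]{bhs}. At an
equilibrium which is not repulsive, \cite[Th.~2.2.4]{rt} requires an autonomous
drift with a H\"older continuous Jacobian, square summable noise weights, and
more than two moments.

Several of our ingredients are borrowed. The series $L$ is the one that
Brandi\`ere and Duflo \cite{bd} use in the repulsive case, and the moment
conditions of Assumption~\ref{hyp:noise} are theirs. The fact that a martingale
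series cannot be degenerate under such conditions goes back at least to Lai and
Wei~\cite{lw}. The use of L\'evy's law is customary in this subject.
Lem.~\ref{lem:det} below is a form of the a priori estimate behind the
Lyapunov--Perron method \cite{per}, and we prove it by the usual cone argument of
hyperbolic dynamics \cite[Sec.~6.2]{kh}. Comparing two runs of an algorithm near
a saddle point is the key idea of Jin \emph{et al.}~\cite{jin}, who do so for
gradient descent started from two nearby points. What we have not found in the
literature is the use of this estimate on two realizations of the noise, in
order to show that $L$ is nearly constant on the trapping event.

Another line of research relies on a random initial point instead of an exciting
noise. Mu\c{s}at and Boumal \cite{mb} treat deterministic non-autonomous
iterations by a graph transform. Qiu, Ma, Milzarek and Zhang \cite{qmzz} freeze
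the random samples and carry out a pathwise Lyapunov--Perron construction for a
$\mathcal C^1$ mean field. Both works show that the trapped initial points form a
Lebesgue null set. They do not cover Cor.~\ref{cor:bbhs}, where $z_0$ is
arbitrary and the noise may depend on the past in any measurable way.

\section{Proofs for Section~\ref{sec:results}}\label{sec:proofs}

\subsection{Preliminaries}\label{sec:prelim}

We use two textbook results. L\'evy's zero-one law states that
$\PP(G\,|\,\cF_n)\to\ind_G$ almost surely for every
$G\in\sigma(\bigcup_n\cF_n)$. Burkholder's inequality \cite[Th.~2.10]{hh},
applied to each coordinate with the exponent $3/2$, gives a constant $C_d$ such
that martingale increments $X_k\in\RR^d$ with $\sum_k\EE\|X_k\|^2<\infty$ satisfy
\begin{equation}\label{eq:burk}
\Bigl(\sum_k(\EE\|X_k\|)^2\Bigr)^{1/2}
\leq\EE\Bigl[\Bigl(\sum_k\|X_k\|^2\Bigr)^{1/2}\Bigr]
\leq C_d\Bigl\|\sum_kX_k\Bigr\|_{3/2},
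\end{equation}
the first inequality being Jensen's.

\medskip\noindent\textbf{Normalization.}
Assumptions~\ref{hyp:steps}--\ref{hyp:noise} are preserved if we multiply the
stepsizes by a positive constant and divide $b_n,D,\eta_n,\rho_n$ by the same
constant. We may thus suppose that the eigenvalues of $D$ on $E^+$ have real
parts larger than $3$. The assumptions do not depend on the norm either.
Denoting the standard norm by $|\cdot|$, we choose
\[
\|y\|^2=\int_0^\infty\bigl(|e^{t(3I-D)}y^+|^2+|e^{t(D-I/2)}y^-|^2\bigr)\,dt .
\]
For the associated scalar product, $E^+$ and $E^-$ are orthogonal,
$\langle y,Dy\rangle\geq3\|y\|^2$ on $E^+$, and
$\langle y,Dy\rangle\leq\|y\|^2/2$ on $E^-$. After discarding finitely many
iterations, we have $\gamma_k\leq\|D\|^{-2}\leq1/9$ for all $k$. Expanding the
squares then gives
\begin{equation}\label{eq:gap}
\|(I+\gamma_kD)y^+\|\geq(1+3\gamma_k)\|y^+\|,\qquad
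\|(I+\gamma_kD)y^-\|\leq(1+\gamma_k)\|y^-\|.
\end{equation}
We discount at a rate which lies between these two. Set $w_0=1$, $U_0=I$, and
\[
w_k=\prod_{j=1}^k(1+2\gamma_j)^{-1},\qquad
U_k=\prod_{j=1}^k\bigl(I+\gamma_jD|_{E^+}\bigr)^{-1}.
\]
Then $w_k\to0$ and $2\gamma_kw_k=w_{k-1}-w_k$. Together with \eqref{eq:gap},
this yields
\begin{equation}\label{eq:weights}
\sum_{k>j}\gamma_kw_k=\frac{w_j}2,\qquad
e^{-\|D\|\tau_k}\|y\|\leq\|U_ky\|\leq w_k\|y\|\quad(y\in E^+).
\end{equation}

The following deterministic lemma will be applied to the difference of two
trajectories. What matters is the factor $\delta$ in its conclusion.

\begin{lemma}\label{lem:det}
Let $0<\delta\leq1/4$, and let $(y_k)_{k\geq0}$ be a bounded sequence in $\RR^d$
such that
\[
y_k=(I+\gamma_kD)y_{k-1}+a_k+g_k,\qquad
\|g_k\|\leq\delta\gamma_k\|y_{k-1}\|+\beta_k\qquad(k\geq1),
\]
where $\beta_k\geq0$. Put $s_k=\sum_{j=1}^ka_j$, and suppose that
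$\Sigma_s=\sum_{k\geq1}\gamma_kw_k\|s_{k-1}\|$ and
$\Sigma_\beta=\sum_{k\geq1}w_k\beta_k$ are finite. Then
\[
\Bigl\|\sum_{k\geq1}U_ka_k^+\Bigr\|
\leq2\|y_0\|+6\|D\|\,\delta\,\Sigma_s+2\Sigma_\beta .
\]
\end{lemma}

\begin{proof}
Put $\Sigma_y=\sum_k\gamma_kw_k\|y_{k-1}\|$ and $\Sigma_g=\sum_kw_k\|g_k\|$.
Since $(y_k)$ is bounded, we have $\Sigma_g\leq\delta\Sigma_y+\Sigma_\beta<\infty$
and $U_ky_k^+\to0$. Summing the identities
$U_ky_k^+-U_{k-1}y_{k-1}^+=U_ka_k^++U_kg_k^+$ shows that the series in the
statement converges, and that
\begin{equation}\label{eq:first}
\Bigl\|\sum_kU_ka_k^+\Bigr\|\leq\|y_0\|+\Sigma_g .
\end{equation}

To bound $\Sigma_g$, consider the $2$-Lipschitz function
$\Psi(u)=\|u^+\|-\|u^-\|$. By \eqref{eq:gap},
\[
\Psi((I+\gamma_kD)u)\geq(1+2\gamma_k)\Psi(u)+\gamma_k\|u\|.
\]
The sequence $u_k=y_k-s_k$ satisfies
$u_k=(I+\gamma_kD)u_{k-1}+\gamma_kDs_{k-1}+g_k$. Using
$\|u_{k-1}\|\geq\|y_{k-1}\|-\|s_{k-1}\|$ and $\|D\|\geq1$, we obtain
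\[
w_k\Psi(u_k)-w_{k-1}\Psi(u_{k-1})
\geq\gamma_kw_k\|y_{k-1}\|-3\|D\|\gamma_kw_k\|s_{k-1}\|-2w_k\|g_k\|.
\]
As $\Sigma_s<\infty$, $\sum_k\gamma_k=\infty$ and $w_{k-1}\leq2w_k$, we have
$w_k\|s_k\|\to0$ along a subsequence. Along this subsequence,
$w_k\Psi(u_k)\to0$ as well. Summing the last inequality therefore gives
\[
\Sigma_y\leq\|y_0\|+3\|D\|\Sigma_s+2\Sigma_g .
\]
Insert this bound in $\Sigma_g\leq\delta\Sigma_y+\Sigma_\beta$. Since
$2\delta\leq1/2$, we get
$\Sigma_g\leq\|y_0\|+6\|D\|\delta\Sigma_s+2\Sigma_\beta$, and \eqref{eq:first}
concludes the proof.
\end{proof}

Since the stepsizes may be irregular, the comparison has to start at a suitable
time.

\begin{lemma}\label{lem:steps}
Let $\sigma_n^2=w_n^{-1}\sum_{k>n}\gamma_k^2w_k$. For infinitely many $n$,
\begin{equation}\label{eq:record}
0<\sigma_n^2\leq2\sum_{k>n\,:\,\tau_k\leq\tau_n+1}\gamma_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
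By \eqref{eq:weights}, $0<\sigma_n^2\leq\sup_{k>n}\gamma_k\to0$. Hence
$\sigma_n=\max_{m\geq n}\sigma_m$ for infinitely many $n$. For such an $n$, take
$m$ with $1/2\leq\tau_m-\tau_n\leq1$. Then $w_m/w_n\leq1/2$, so that
\[
\sigma_n^2\leq\sum_{k=n+1}^m\gamma_k^2+\frac{w_m}{w_n}\sigma_m^2
\leq\sum_{k=n+1}^m\gamma_k^2+\frac{\sigma_n^2}2 .\qedhere
\]
\end{proof}

\subsection{Proof of Th.~\ref{th:main}}

Suppose that $\PP([z_n\to z_\star])>0$. For $K\geq1$, define the events
\[
H_k=\bigl[\,\EE_{k-1}\|\eta_k\|^2\leq K^2,\ \ \EE_{k-1}\eta_k=0,\ \
\EE_{k-1}\|\eta_k^+\|\geq1/K\,\bigr]\in\cF_{k-1}.
\]
By Assumption~\ref{hyp:noise}, we can fix $K$ so that, with positive
probability, $z_n\to z_\star$ and $H_k$ occurs for all large $k$. Now let
$\delta\in(0,1/4]$ be arbitrary. Below, $C$ denotes positive constants which
depend only on $d$, $\|D\|$ and $K$.

\medskip\noindent\textbf{(a) Making the trapping almost certain.}
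Let $\mathcal B$ be the ball that Assumption~\ref{hyp:drift} associates with
$\delta$. For $N$ large enough, $b_k-D$ is $\delta$-Lipschitz on $\mathcal B$ for
all $k\geq N$, and the event
\[
G=\bigl[\,\forall k\geq N,\ z_k\in\mathcal B\,\bigr]\cap
\Bigl[\,\sum_{k>N}\|\rho_k\|^2\leq\delta^2\Bigr]\cap\bigcap_{k>N}H_k
\]
has a positive probability. By L\'evy's law, so does the event
$[\PP(G\,|\,\cF_n)\geq1-\delta]$ for all large $n$. Fix such an $n\geq N$ which
satisfies \eqref{eq:record}, and write $\sigma=\sigma_n$. Cover $\RR^d$ by
countably many balls of diameter $\delta\sigma$. For one of them, say
$\mathcal B'$, the event
\[
A=[\PP(G\,|\,\cF_n)\geq1-\delta]\cap[z_n\in\mathcal B']\in\cF_n
\]
has a positive probability.

From now on, we work on $A$ with the probability $\PP(\,\cdot\,|\,A)$, still
denoted by $\PP$. This leaves $\EE_k$ unchanged for $k\geq n$. We also take $n$
as the new origin of time, and define $\tau_k,w_k,U_k$ from the shifted
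stepsizes. With these conventions, $z_0$ takes its values in a set of diameter
$\delta\sigma$, and
\begin{equation}\label{eq:setting}
\PP(G)\geq1-\delta,\qquad
0<\sigma^2=\sum_{k\geq1}\gamma_k^2w_k\leq2\sum_{k\geq1\,:\,\tau_k\leq1}\gamma_k^2 .
\end{equation}

\medskip\noindent\textbf{(b) The discounted noise fluctuates.}
The variables $\bar\eta_k=\eta_k\ind_{H_k}$ are martingale increments which
coincide with $\eta_k$ on $G$. They satisfy $\EE\|\bar\eta_k\|^2\leq K^2$ and
$\EE\|\bar\eta_k^+\|\geq\PP(H_k)/K\geq1/(2K)$. Define
\[
L=\sum_{k\geq1}\gamma_kU_k\bar\eta_k^+,\qquad
M_k=\sum_{j=1}^k\gamma_j\bar\eta_j,\qquad
R=\sum_{k\geq1}\gamma_kw_k\|M_{k-1}\|.
\]
By the orthogonality of martingale increments, the Cauchy--Schwarz inequality
and \eqref{eq:weights},
\begin{equation}\label{eq:upper}
\EE\|L\|^2\leq K^2\sigma^2,\qquad
\EE R^2\leq\sum_k\gamma_kw_k\,\EE\|M_{k-1}\|^2
\leq K^2\sum_j\gamma_j^2\sum_{k>j}\gamma_kw_k\leq K^2\sigma^2 .
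\end{equation}
In particular, the series $L$ converges almost surely and in $L^2$, $\EE L=0$,
and $R$ is almost surely finite. In the other direction, \eqref{eq:burk},
\eqref{eq:weights} and \eqref{eq:setting} give
\begin{equation}\label{eq:lower}
\|L\|_{3/2}\geq\frac{e^{-\|D\|}}{2KC_d}
\Bigl(\sum_{k\geq1\,:\,\tau_k\leq1}\gamma_k^2\Bigr)^{1/2}\geq\frac\sigma C .
\end{equation}

\medskip\noindent\textbf{(c) Comparing two trapped trajectories.}
Draw $(\omega,\omega')$ according to $\PP\otimes\PP$, and mark with a prime the
variables evaluated at $\omega'$. Almost surely on $G\times G$,
Lem.~\ref{lem:det} applies to
\[
y_k=z_k-z_k',\qquad a_k=\gamma_k(\bar\eta_k-\bar\eta_k'),\qquad
\beta_k=\gamma_k(\|\rho_k\|+\|\rho_k'\|),
\]
because both trajectories stay in $\mathcal B$, where $b_{k-1}-D$ is
$\delta$-Lipschitz. We have $\|y_0\|\leq\delta\sigma$ and $\Sigma_s\leq R+R'$.
The Cauchy--Schwarz inequality gives $\Sigma_\beta\leq2\delta\sigma$. Therefore,
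\[
\|L-L'\|\leq C\delta\,(\sigma+R+R')\qquad\text{almost surely on }G\times G.
\]
The complement of $G\times G$ has probability at most $2\delta$. On this
complement, we use H\"older's inequality with $\frac23=\frac12+\frac16$. In view
of \eqref{eq:upper},
\[
\|L-L'\|_{3/2}\leq C\delta\,\|\sigma+R+R'\|_2+(2\delta)^{1/6}\|L-L'\|_2
\leq C\delta^{1/6}\sigma .
\]
Finally, $L'$ is centered and independent of $L$, so
$\|L\|_{3/2}\leq\|L-L'\|_{3/2}$ by Jensen's inequality. Comparing with
\eqref{eq:lower}, we obtain $1\leq C\delta^{1/6}$. Since $C$ does not depend on
$\delta$, this is false for $\delta$ small enough. \qed

\begin{remark}
The papers \cite{bd,rt} allow a perturbation $c_{n+1}(\eta_{n+1}+\rho_{n+1})$ in
\eqref{eq:algo}, where the deterministic weights $c_n\geq0$ are square summable
and nonzero infinitely often. The proof covers this case too. Replace $\gamma_k$
by $c_k$ in $L$, $M_k$, $a_k$ and $\beta_k$, and replace $\gamma_k^2$ by $c_k^2$
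from Lem.~\ref{lem:steps} onwards. One still has
$0<\sigma_n^2\leq\sum_{k>n}c_k^2\to0$, and nothing else changes. This gives
non-convergence under the moment conditions originally stated in \cite{bd}, which
the results of \cite{rt} do not reach (see \cite[Rem.~2.8]{rt}).
\end{remark}

\subsection{Proof of Cor.~\ref{cor:bbhs}}

Assumption~\ref{hyp:steps} is clear. Since $\tau_n\to\infty$,
Assumption~\ref{hyp:drift} follows from {\it iii)} and the mean value
inequality. On $[z_n\to z_\star]$, we have $z_n\in\cW$ for all large $n$, so
{\it v)} and {\it vi)} give the first two items of Assumption~\ref{hyp:noise}.
The third one follows from {\it vi)}, {\it vii)} and H\"older's inequality
\[
\EE_n\|\eta_{n+1}^+\|^2\leq
\bigl(\EE_n\|\eta_{n+1}^+\|\bigr)^{2/3}\bigl(\EE_n\|\eta_{n+1}^+\|^4\bigr)^{1/3}.
\]
Thus Th.~\ref{th:main} applies. \qed

\subsection{Proof of Th.~\ref{th:app}}

We return to the standard norm. Let $\cF_n=\sigma(\xi_1,\dots,\xi_n)$, and let
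$\cW$ be a small ball centered at $z_\star$. For $z=(v,m,x)\in\cW$, and on the
event $[z_n\in\cW]$, set respectively
\begin{align*}
b_n(z)&=\bigl(p_nS(x)-q_nv,\ \ h_n\nabla F(x)-r_nm,\ \ -m/\sqrt{v+\varepsilon}\,\bigr),\\
\eta_{n+1}&=\bigl(p_n(\nabla f(x_n,\xi_{n+1})^{\odot2}-S(x_n)),\ \
h_n(\nabla f(x_n,\xi_{n+1})-\nabla F(x_n)),\ \ 0\bigr).
\end{align*}
Set both to zero otherwise. The Jacobian of $b_n$ at $z$ converges, as
$(z,n)\to(z_\star,\infty)$, to
\[
D=\begin{bmatrix}
-q_\infty I&0&p_\infty\nabla S(x_\star)\\
0&-r_\infty I&h_\infty\nabla^2F(x_\star)\\
0&-V&0
\end{bmatrix},
\]
where the upper right block is zero if $p_n\equiv0$. This proves
Assumption~\ref{hyp:drift}. Assumption~\ref{hyp:noise}-{\it ii)} follows from the
bound on the fourth moment.

On $[z_n\notin\cW]$, choose $\rho_{n+1}$ so that \eqref{eq:algo} holds. On
$[z_n\in\cW]$, this equation holds with
$\rho_{n+1}=(0,\,0,\,m_n/\sqrt{v_n+\varepsilon}-m_{n+1}/\sqrt{v_{n+1}+\varepsilon})$,
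and
\[
\|\rho_{n+1}\|\leq\varepsilon^{-1/2}\|m_{n+1}-m_n\|
+\varepsilon^{-3/2}\|m_n\|\,\|v_{n+1}-v_n\|.
\]
Hence $\EE[\|\rho_{n+1}\|^2\ind_{z_n\in\cW}]=O(\gamma_{n+1}^2)$. These terms are
summable, which proves Assumption~\ref{hyp:noise}-{\it i)}.

It remains to find an excited unstable direction. Since $h_\infty\mu<0$, the
equation $\lambda^2+r_\infty\lambda+h_\infty\mu=0$ has a root $\lambda>0$. As in
\cite{bbhs}, consider the row vector
\[
\ell=\bigl(0,\ \ u^\T V^{1/2},\ \ -(r_\infty+\lambda)u^\T V^{-1/2}\bigr).
\]
We have
$\ell D=(0,\ \lambda u^\T V^{1/2},\ h_\infty\mu\,u^\T V^{-1/2})=\lambda\ell$.
Thus $E^+\neq\{0\}$. Moreover, $\ell$ vanishes on $E^-$, because $D-\lambda I$
maps $E^-$ onto itself. On $[z_n\in\cW]$, it follows that
\[
\|\ell\|\,\EE_n\|\eta_{n+1}^+\|\geq\EE_n|\ell\eta_{n+1}|=h_n\varphi(x_n),
\qquad
\varphi(x)=\EE\bigl|u^\T V^{1/2}(\nabla f(x,\xi)-\nabla F(x))\bigr|.
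\]
By Fatou's lemma, $\liminf_{x\to x_\star}\varphi(x)\geq\varphi(x_\star)>0$. This
proves Assumption~\ref{hyp:noise}-{\it iii)}, and Th.~\ref{th:main} gives the
result. \qed

\end{document}
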